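# THE EXACT WORKING SET THRESHOLD FOR STRONGLY CONVEX ℓ₁ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many variables an active set method must be allowed to keep nonzero in order to minimize $f(x)+\mu\|x\|_1$ efficiently. Here $f$ is a smooth, strongly convex black-box function with condition number $\kappa$, and the solution has at most $s$ nonzero components. For fixed $\kappa$ and large $s$, the threshold is $\rho_*s$, where $\rho_*=1$ if $\kappa\le3+2\sqrt2$ and $\rho_*=(\kappa+1)^4/(16\kappa(\kappa-1)^2)$ otherwise. If the evaluation points may exceed this sparsity level by any fixed factor, then $O(\sqrt\kappa\log(1/\epsilon))$ gradients suffice, and the support is identified without strict complementarity. If they stay below it by any fixed factor, with at least $s$ nonzeros allowed, then every deterministic or randomized method needs a number of evaluations exponential in $s$ on some nonquadratic $f$.

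## 1. Introduction

This paper is concerned with active set methods for

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\mu\|x\|_1,\tag{1.1}$$

where $\mu>0$ and $f$ is $\sigma$-strongly convex with an $L$-Lipschitz gradient $g$. We write $\kappa=L/\sigma$ and suppose that the solution $x^*$ has at most $s$ nonzero components. We shall also treat, under a restricted eigenvalue condition, the $\ell_2$-$\ell_1$ problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1,\qquad A\in\mathbb R^{m\times n}.\tag{1.2}$$

An active set or working set method fixes most variables at zero, optimizes over the others, and uses the gradient to revise its choice; see [8, 16, 24]. Near the solution, the correct choice can be recognized. Cheng and Dai [8] proved this without strict complementarity by means of an identification function of the kind introduced in [10]. Further identification results are given in [9, 22, 25]. These results leave a global question. *How many variables must a method set free on its way to the solution?*

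Several sufficient sizes are known. For (1.2), Xiao and Zhang [26] showed that continuation keeps all iterates at a sparsity level of order $\kappa s$, where $\kappa$ is a restricted condition number and $s$ is the sparsity of the signal. Lin and Xiao [19] gave an accelerated variant. Accuracy-dependent bounds on working sets appear in [7], and [11] shows that acceleration can activate variables which the unaccelerated method never touches. Garber [12, 13] studied methods whose updates, rather than iterates, are sparse.

A related literature seeks a sparse point that competes with the best $s$-sparse point, which is a nonconvex problem. There, hard thresholding uses $O(\kappa^2s)$ nonzeros [15], optimal thresholding operators use about $(2\kappa-1)s$ [20], and adaptive regularization uses $O(\kappa s)$ [2]. The computational hardness of improving the order is studied in [18]. That literature gives no obstruction for the convex problem (1.1), which is easy when dense iterates are allowed.

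We answer the question by determining the threshold exactly. Put

$$\rho_*=\begin{cases}1,&1<\kappa\le3+2\sqrt2,\\[1mm] \dfrac{(\kappa+1)^4}{16\kappa(\kappa-1)^2},&\kappa>3+2\sqrt2.\end{cases}\tag{1.3}$$

Thus $\rho_*\sim\kappa/16$ for large $\kappa$, and $\rho_*\approx6.64$ for $\kappa=100$. Consider methods that evaluate $f$ and $g$ only at points with at most $w\ge s$ nonzeros, and let $0<\eta<1$. We prove the following.

(a) If $w\ge(1+\eta)\rho_*s$, a deterministic method that knows $\sigma$, $L$, $s$ and a bound $R\ge\|x^*\|$ reaches distance $\epsilon R$ from $x^*$ with $O(\eta^{-5}\sqrt\kappa\log(2/\epsilon))$ gradients. It identifies the support without strict complementarity (Theorem 3.2 and Corollary 3.1).

(b) If $w\le(1-\eta)\rho_*s$, $s\ge10/\eta$ and $n\ge(\kappa+1)^2s/(8\kappa)$, then every method needs at least $(2\kappa s)^{-1}e^{\eta^2s/(12\kappa)}-1$ evaluations, in the worst case, to find the support with probability $1/2$. This holds even under strict complementarity, and even if an exact subspace minimization counts as one evaluation (Theorem 4.1 and Remark 4.1).

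(c) If $\kappa<3+2\sqrt2$, linear convergence is possible with $w=s$ (Theorem 3.1).

(d) With the unaccelerated linear rate, the upper bound extends to (1.2) under a restricted eigenvalue condition, and the same threshold holds for the rank in nuclear norm regularization (Theorems 4.2 and 4.3).

Hence, for large $s$, the complexity passes directly from exponential to the accelerated order available with dense iterates. To our knowledge, the exponential obstruction, the constant (1.3) and acceleration down to that constant are new. The obstruction concerns general $f$ and has force when $s$ is large compared with $\kappa\log\kappa$. It cannot hold for quadratics, which are determined by $n+1$ evaluations at points with at most one nonzero.

Section 2 develops the algorithms and Section 3 proves their convergence. Section 4 contains the lower bound and the extensions, and Section 5 concludes.

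We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The vector $x_I$ agrees with $x$ on the index set $I$ and vanishes elsewhere, and $\mathbf 1$ is the all-ones vector. The set of vectors with at most $w$ nonzeros is $\Sigma_w$. The operator $H_w$ keeps $w$ entries of largest magnitude, with ties broken arbitrarily, and $d_w(z)=\|z-H_w(z)\|$ is the distance from $z$ to $\Sigma_w$.

## 2. Motivation and properties

We first fix the class of methods and the standing assumption. The integers $s,w$ always satisfy $1\le s\le w\le n$.

**Definition 2.1.** A *$w$-sparse method* accesses $f$ only by requesting the value $f(y)$ and the full gradient $g(y)$ at adaptively chosen points $y\in\Sigma_w$. It may use randomness, dense auxiliary vectors and unlimited computation, and its output is unrestricted.

**Assumption 2.1.**

(i) *$f$ is $\sigma$-strongly convex on $\mathbb R^n$ and $g$ is $L$-Lipschitz, where $0<\sigma<L$;*

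(ii) *the solution $x^*$ of (1.1) belongs to $\Sigma_s$.*

The following constants are used throughout:

$$\delta=\frac{\kappa-1}{\kappa+1},\qquad \Gamma=\frac{\delta^2}{1-\delta^2}=\frac{(\kappa-1)^2}{4\kappa},\qquad M=\Big(\sqrt{\tfrac ws}+\sqrt{\tfrac ws-1}\Big)^2 .$$

We have $w/s=(M+1)^2/(4M)$, so $w/s=\rho_*$ is equivalent to $M=\max\{\Gamma,1\}$. Since $M/(w/s)$ increases with $w/s$,

$$w\ge(1+\eta)\rho_*s\quad\Longrightarrow\quad M\ge(1+\eta)\max\{\Gamma,1\}.\tag{2.1}$$

The value $\kappa=3+2\sqrt2$ corresponds to $\delta=1/\sqrt2$, which is also the sharp restricted isometry constant of order $2s$ in [5].

Let $\mathcal S(y,\tau)_i=\operatorname{sgn}(y_i)(|y_i|-\tau)_+$. As in [8], we use the shrinkage residual

$$\psi(y)=\mathcal S(y-\nu g(y),\nu\mu)-y,$$

here with $\nu=2/(\sigma+L)$. The map $y\mapsto y-\nu g(y)$ is a $\delta$-contraction [21, Section 2.1], shrinkage is nonexpansive, and $\psi(x^*)=0$. Therefore

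$$\|y+\psi(y)-x^*\|\le\delta\|y-x^*\|.\tag{2.2}$$

Thus each evaluation confines $x^*$ to a ball. To describe this ball, define

$$\begin{aligned}q_y(x)&=(1+\Gamma)\|x-y-\psi(y)\|^2-\Gamma\|x-y\|^2\\&=\|x-y-(1+\Gamma)\psi(y)\|^2-\Gamma(1+\Gamma)\|\psi(y)\|^2 .\end{aligned}$$

The first expression and (2.2) give

$$q_y(x^*)\le0,\qquad q_y(x)\ge-\Gamma\|x-y\|^2\quad\text{for all }x.\tag{2.3}$$

We shall average these quadratics, in the spirit of geometric descent [4]. The resulting estimate of $x^*$ may be dense, and by (2.3) we lose $\Gamma d_w^2$ by evaluating at its nearest sparse point. We offset this loss with the function

$$V(z)=\sup_{\tau\ge0}\Big\{\sum_{i=1}^n\big[\tau^2-(\tau-|z_i|)_+^2\big]-s\tau^2\Big\}.\tag{2.4}$$

This function is known: $V+\|\cdot\|^2$ is the squared $s$-support norm of [1], and $V$ is a quadratic envelope in the sense of [6]. We need only the properties in the next lemma.

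**Lemma 2.1.** *The function $V$ is finite and nonnegative, it vanishes on $\Sigma_s$, and $V+\|\cdot\|^2$ is convex. Moreover,*

$$V(z)\ge M\,d_w(z)^2\quad\text{for all }z.\tag{2.5}$$

*Proof.* Taking $\tau=0$ gives $V\ge0$. The $i$-th summand in (2.4) is at most $\min\{\tau^2,2\tau|z_i|\}$, so $V$ is finite and vanishes on $\Sigma_s$. Adding $z_i^2$ to that summand gives $2\tau|z_i|+(|z_i|-\tau)_+^2$, which is convex in $z_i$. Hence $V+\|\cdot\|^2$ is a supremum of convex functions.

For (2.5), assume $d_w(z)>0$ and let $a$ be the $(w+1)$-st largest magnitude in $z$. Take $\tau=(M+1)a/2\ge a$. Each of the $w$ largest entries contributes at least $2\tau a-a^2=Ma^2$. Every other entry contributes $2\tau|z_i|-z_i^2\ge Mz_i^2$. Since $wMa^2=s\tau^2$, we obtain (2.5). □

Comparing (2.3) with (2.5) suggests that progress is possible when $M>\Gamma$. This leads to the first algorithm.

**Algorithm 2.1** (Sparse averaging method).

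*Step 0.* Given $\eta\in(0,1]$, set $\theta=\eta/4$, $\beta=\eta^2/(\eta^2+48\Gamma)$, $c^0=0$ and $k=0$.

*Step 1.* Compute $z^k=\arg\min_z\{\|z-c^k\|^2+(1-\theta)V(z)\}$.

*Step 2.* Set $x^k=H_w(z^k)$ and evaluate $g(x^k)$.

*Step 3.* Set $c^{k+1}=(1-\beta)c^k+\beta\big(x^k+(1+\Gamma)\psi(x^k)\big)$, increase $k$ by one, and return to Step 1.

Step 1 is an explicit thresholding. If $c=c^k\in\Sigma_s$, then $z^k=c$. Otherwise, choose $\tau>0$ such that

$$\sum_i\min\{1,\ \theta^{-1}(|c_i|/\tau-1+\theta)_+\}=s,$$

and put $z_i^k=\operatorname{sgn}(c_i)\min\{|c_i|,\ \theta^{-1}(|c_i|-(1-\theta)\tau)_+\}$. To verify this, note that $z^k$ minimizes the objective with $\tau$ held fixed in (2.4). For fixed $z$, the derivative in $\tau$ of the expression in (2.4) is $2\tau(\sum_i\min\{1,|z_i|/\tau\}-s)$, so the chosen $\tau$ is a maximizer at $z^k$. The pair is therefore a saddle point. By sorting, Step 1 costs $O(n\log n)$ operations.

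To accelerate the method when $\kappa$ is large, we alternate subspace phases with changes of the working set. Put

$$\zeta=\frac{\eta}{100},\quad p=\Big\lceil\Big(1+\frac\eta2\Big)\frac{\kappa s}{16}\Big\rceil,\quad s'=s+\Big\lceil\frac s{\zeta^2}\Big\rceil,\quad T=\Big\lceil\frac2{\zeta^3}\Big\rceil,\quad K=\Big\lceil\frac{3\sqrt\kappa}\zeta\Big\rceil .$$

Let $\alpha_j=j/(2L)$, $\Lambda_j=\alpha_1+\dots+\alpha_j$, $\Lambda_0=0$ and $\Lambda=\Lambda_K$. Then

$$L\alpha_j^2\le\Lambda_j,\qquad \Lambda\ge2/(\zeta^2\sigma).\tag{2.6}$$

The subspace phase is accelerated dual averaging in the form of Tseng [23]. Variables outside the working set $F$ receive an additional penalty, so that only a few of them can move.

**Procedure 2.1** (Subspace phase). The input is a point $\bar x$, a radius $R>0$ and a set $F\supseteq\operatorname{supp}\bar x$.

*Step 0.* Set $x^0=z^0=\bar x$ and

$$\lambda=\frac{\sigma R}{\zeta^2\sqrt s},\qquad P(x)=\lambda\sum_{i\notin F}|x_i|,\qquad \Psi_0(x)=\tfrac12\|x-\bar x\|^2+\zeta\Lambda P(x).$$

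*Step 1.* For $j=1,\dots,K$, compute

$$\begin{aligned}y^j&=(\Lambda_{j-1}x^{j-1}+\alpha_jz^{j-1})/\Lambda_j,\\ l_j(x)&=f(y^j)+\langle g(y^j),x-y^j\rangle+\mu\|x\|_1+P(x),\\ \Psi_j&=\Psi_{j-1}+\alpha_jl_j,\qquad z^j=\arg\min\Psi_j,\\ x^j&=(\Lambda_{j-1}x^{j-1}+\alpha_jz^j)/\Lambda_j .\end{aligned}$$

*Step 2.* Let $\bar g=\Lambda^{-1}\sum_j\alpha_jg(y^j)$. Return $\hat x=x^K$ and the vector $u$ given by $u_i=0$ for $i\in F$ and

$$u_i=\min\{(|\bar g_i|-\mu)_+,\ (1+\zeta)\lambda\},\qquad i\notin F.$$

Each $z^j$ is obtained by componentwise shrinkage. The vector $u$ measures the violation of the optimality conditions outside $F$. The outer method frees the variables whose *accumulated* violations are largest.

**Algorithm 2.2** (Accelerated working set method).

*Step 0.* Given a positive $R\ge\|x^*\|$, set $\bar x=0$.

*Step 1.* Set $C^0=0$. For $t=1,\dots,T$, let $J_t$ index $p$ largest entries of $C^{t-1}$, run Procedure 2.1 with $F=J_t\cup\operatorname{supp}\bar x$ to obtain $(\hat x^t,u^t)$, and set $C^t=C^{t-1}+u^t$.

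*Step 2.* Replace $\bar x$ by $H_{s'}\big(T^{-1}\sum_t\hat x^t\big)$ and $R$ by $e^{-\eta/10}R$, and return to Step 1.

Both algorithms use $O(n)$ storage.

## 3. Convergence analysis

We start with Algorithm 2.1, which is $w$-sparse by construction.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $M\ge(1+\eta)\Gamma$ with $\eta\in(0,1]$. Then the iterates of Algorithm 2.1 satisfy*

$$\|x^k-x^*\|^2\le\frac{16}\eta(1-\beta)^k\|x^*\|^2 .$$

*The hypothesis on $M$ holds if $w\ge(1+\eta)\rho_*s$. It also holds for $w=s$ if $\kappa<3+2\sqrt2$ and $\eta=\min\{1,\Gamma^{-1}-1\}$.*

*Proof.* Define

$$Q_0(x)=\|x\|^2-\|x^*\|^2+(1-\theta)V(x),\qquad Q_{k+1}=(1-\beta)Q_k+\beta\big(q_{x^k}+(1-\theta)V\big).$$

By induction, $Q_k(x^*)\le0$, and $Q_k(x)$ differs by a constant from $\|x-c^k\|^2+(1-\theta)V(x)$. Hence $z^k$ minimizes $Q_k$. Write $D_k=Q_k(z^k)$, so that $D_0=-\|x^*\|^2$. By Lemma 2.1, $Q_k-\theta\|\cdot\|^2$ is convex, and so

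$$Q_k(x)\ge D_k+\theta\|x-z^k\|^2 .\tag{3.1}$$

Put $a=\|z^{k+1}-z^k\|$ and $d=d_w(z^{k+1})$. Since $d_w$ is $1$-Lipschitz,

$$\|z^{k+1}-x^k\|\le a+d_w(z^k)\le2a+d .$$

Evaluating $Q_{k+1}$ at $z^{k+1}$ and using (2.3), (2.5) and (3.1), we get

$$D_{k+1}\ge(1-\beta)(D_k+\theta a^2)+\beta\big[(1-\theta)Md^2-\Gamma(2a+d)^2\big].$$

Now $(1-\theta)M\ge(1+\eta/2)\Gamma$ and $(2a+d)^2\le(1+\eta/2)d^2+12a^2/\eta$. The bracket is thus at least $-12\Gamma a^2/\eta$. The choice of $\beta$ gives $(1-\beta)\theta=12\beta\Gamma/\eta$, and therefore $D_{k+1}\ge(1-\beta)D_k$.

Taking $x=x^*$ in (3.1) yields $\theta\|z^k-x^*\|^2\le-D_k\le(1-\beta)^k\|x^*\|^2$. Since $x^*\in\Sigma_w$, we have $\|x^k-x^*\|\le2\|z^k-x^*\|$, which proves the estimate. The last two assertions follow from (2.1) and from the fact that $M=1$ when $w=s$. □

The only property of $\psi$ used in this proof is (2.2) for $y\in\Sigma_w$.

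The analysis of Algorithm 2.2 rests on two lemmas. The first describes one subspace phase. Bounding the number of false nonzeros through the size of the gradient is a familiar device [26]; here it is applied to a whole accelerated run at once.

**Lemma 3.1.** *Let Assumption 2.1 hold, let $\kappa\ge\zeta^{-2}$, and suppose that $\|\bar x-x^*\|\le R$. Then every evaluation point of Procedure 2.1 has at most $|F|+\zeta\kappa s$ nonzeros, and*

$$(1-2\zeta)\Big(\sigma\|\hat x-x^*\|^2+\frac{\|u\|^2}L\Big)\le\sum_iu_i|x_i^*|+\zeta\sigma R^2 .\tag{3.2}$$

*Proof.* We first recall why $\Lambda_j(\phi+P)(x^j)\le\min\Psi_j$. This is clear for $j=0$. If it holds for $j-1$, then the strong convexity of $\Psi_{j-1}$, the inequality $l_j\le\phi+P$ and the convexity of $l_j$ give

$$\begin{aligned}\Psi_j(z^j)&\ge\Lambda_{j-1}l_j(x^{j-1})+\alpha_jl_j(z^j)+\tfrac12\|z^j-z^{j-1}\|^2\\&\ge\Lambda_j\Big(l_j(x^j)+\frac{\Lambda_j}{2\alpha_j^2}\|x^j-y^j\|^2\Big)\ge\Lambda_j(\phi+P)(x^j),\end{aligned}$$

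where the last step uses (2.6).

The function $\Psi_K/\Lambda$ is separable and contains the term $(1+\zeta)P(x)$. Replacing this term by $\sum_iu_i|x_i|$ does not change its minimum. Indeed, for $i\notin F$ we have $\bar x_i=0$, and

$$\min_t\Big\{\frac{t^2}{2\Lambda}+\bar g_it+(\mu+a)|t|\Big\}=-\frac\Lambda2(|\bar g_i|-\mu-a)_+^2$$

takes the same value at $a=u_i$ and at $a=(1+\zeta)\lambda$. Let

$$D(x,y)=f(x)-f(y)-\langle g(y),x-y\rangle,\qquad \bar D(x)=\frac1\Lambda\sum_j\alpha_jD(x,y^j).$$

We have shown that, for every $x$,

$$\phi(\hat x)+P(\hat x)\le\phi(x)-\bar D(x)+\sum_iu_i|x_i|+\frac{\|x-\bar x\|^2}{2\Lambda}.$$

Put $B=\sum_iu_i|x_i^*|$. The optimality of $x^*$ gives $\phi(\hat x)-\phi(x^*)\ge D(\hat x,x^*)$. Taking $x=x^*$ and then $x=\hat x$, we obtain

$$D(\hat x,x^*)+\bar D(x^*)+P(\hat x)\le B+\frac{R^2}{2\Lambda},\tag{3.3}$$

$$\bar D(\hat x)\le\zeta P(\hat x)+\frac{\|\hat x-\bar x\|^2}{2\Lambda}.\tag{3.4}$$

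*Sparsity.* Let $E$ be the set of $i\notin F$ such that $z_i^j\ne0$ for some $j$. All evaluation points are supported in $F\cup E$. If $i\notin F$ and $z_i^j\neq0$, then the shrinkage formula and $|g_i(x^*)|\le\mu$ give

$$\Big|\sum_{k\le j}\alpha_k\big(g_i(y^k)-g_i(x^*)\big)\Big|>(\Lambda_j+\zeta\Lambda)\lambda .$$

By the Cauchy–Schwarz inequality,

$$\sum_{k\le K}\alpha_k\big(g_i(y^k)-g_i(x^*)\big)^2\ge\frac{(\Lambda_j+\zeta\Lambda)^2}{\Lambda_j}\lambda^2\ge4\zeta\Lambda\lambda^2 .$$

Summing over $E$ and using the standard inequality $\|g(x)-g(y)\|^2\le2LD(x,y)$, we find $4\zeta\lambda^2|E|\le2L\bar D(x^*)$. Since $\bar x$ vanishes outside $F$, we have $\sum_{i\notin F}|x_i^*|\le\sqrt sR$, and hence $B\le(1+\zeta)\sigma R^2/\zeta^2$. Then (3.3) and (2.6) give $\bar D(x^*)\le2\sigma R^2/\zeta^2$. Substituting the value of $\lambda$ yields $|E|\le\zeta\kappa s$.

*Proof of (3.2).* Let $\Xi(x)=(\sqrt\sigma\,x,\ g(x)/\sqrt L)\in\mathbb R^{2n}$. The function $f-\frac\sigma2\|\cdot\|^2$ is convex with an $L$-Lipschitz gradient. Applying the same standard inequality to it gives

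$$\begin{aligned}2D(x,y)&\ge\sigma\|x-y\|^2+\tfrac1L\|g(x)-g(y)-\sigma(x-y)\|^2\\&\ge(1-\kappa^{-1/2})\|\Xi(x)-\Xi(y)\|^2 .\end{aligned}$$

Put $X=\Xi(\hat x)-\Xi(x^*)$ and $Y=\Lambda^{-1}\sum_j\alpha_j\Xi(y^j)-\Xi(x^*)$. Add $\zeta^{-1}$ times (3.4) to (3.3). Using $\kappa^{-1/2}\le\zeta$, Jensen's inequality and (2.6), we obtain

$$\frac{1-\zeta}2\Big(\|X\|^2+\|Y\|^2+\frac{\|X-Y\|^2}\zeta\Big)\le B+\zeta\sigma R^2+\frac{\zeta\sigma}2\|\hat x-x^*\|^2 .$$

Any two vectors $a,a'$ satisfy $\|a\|^2+\|a'\|^2+\zeta^{-1}\|a-a'\|^2\ge(2-\zeta)\|a\|^2$. Apply this in the first block with $a$ taken from $X$, and in the second block with $a$ taken from $Y$. The left-hand side is then at least

$$\Big(1-\frac{3\zeta}2\Big)\Big(\sigma\|\hat x-x^*\|^2+\frac{\|\bar g-g(x^*)\|^2}L\Big).$$

Since $0\le u_i\le|\bar g_i-g_i(x^*)|$, inequality (3.2) follows. □

The second lemma shows that freeing the leading variables keeps every accumulated violation small. Its proof uses the usual potential for the regularized leader in online learning.

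**Lemma 3.2.** *Let $u^1,\dots,u^T\in[0,\omega]^n$, $C^t=u^1+\dots+u^t$ and $U=\sum_t\|u^t\|^2$. Suppose that each $u^t$ vanishes on a set $J_t$ indexing $p$ largest entries of $C^{t-1}$. Then*

$$\|C^T\|_\infty\le\omega+\frac{\sqrt T+2}{2\sqrt p}\sqrt U .$$

*Proof.* Let $\Theta_t$ be the $p$-th largest entry of $C^t$, which is nondecreasing in $t$. An entry can grow in round $t$ only if it was at most $\Theta_{t-1}$. Hence $\|C^T\|_\infty\le\Theta_T+\omega$.

For $\gamma>0$, let $\Phi(C)$ be the maximum of $\langle\pi,C\rangle-\frac\gamma2\|\pi\|^2$ over probability vectors $\pi$. Its gradient is the projection of $C/\gamma$ onto the simplex. This gradient is $\gamma^{-1}$-Lipschitz, and its entries are ordered as those of $C$ are.

Let $\pi=\nabla\Phi(C^{t-1})$ and $a=\min_{i\in J_t}\pi_i$. Then $\sum_{i\notin J_t}\pi_i^2\le a(1-pa)\le1/(4p)$, and consequently

$$\Phi(C^t)\le\Phi(C^{t-1})+\frac{\|u^t\|}{2\sqrt p}+\frac{\|u^t\|^2}{2\gamma}.$$

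We have $\Phi(0)\le0$. The uniform distribution on $p$ largest entries gives $\Phi(C^T)\ge\Theta_T-\gamma/(2p)$. Summation over $t$ therefore yields

$$\Theta_T\le\frac{\sqrt{TU}}{2\sqrt p}+\frac U{2\gamma}+\frac\gamma{2p}.$$

Taking the infimum over $\gamma$ proves the lemma. □

We can now prove the main upper bound.

**Theorem 3.2.** *Let Assumption 2.1 hold, let $\eta\in(0,1]$ and $w\ge(1+\eta)\rho_*s$, and let $\sigma,L,s$ and a positive $R\ge\|x^*\|$ be given. Use Algorithm 2.1 if $\kappa<\zeta^{-3}$ and Algorithm 2.2 otherwise. This method is $w$-sparse. For every $\epsilon\in(0,1)$, it produces a point $x$ with $\|x-x^*\|\le\epsilon R$ after*

$$O\big(\eta^{-5}\sqrt\kappa\,\log(2/\epsilon)\big)$$

*gradient evaluations, where the implied constant is absolute.*

*Proof.* If $\kappa<\zeta^{-3}$, Theorem 3.1 gives $O(\kappa\eta^{-2}\log(2/(\eta\epsilon)))$ evaluations. Since $\kappa\le\zeta^{-3/2}\sqrt\kappa$, this is within the stated bound.

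Let $\kappa\ge\zeta^{-3}$. We show that the bound $\|\bar x-x^*\|\le R$ is preserved by Steps 1 and 2 of Algorithm 2.2. Assume that it holds at the start of Step 1.

We have $s'+1\le2s/\zeta^2\le2\zeta\kappa s$ and $\rho_*\ge\kappa/16$. By Lemma 3.1, the number of nonzeros at any evaluation point is at most

$$p+s'+\zeta\kappa s\le\Big(1+\frac\eta2\Big)\frac{\kappa s}{16}+3\zeta\kappa s\le(1+\eta)\frac{\kappa s}{16}\le w .$$

Since $C^T$ vanishes on $\operatorname{supp}\bar x$, we have $\sum_iC_i^T|x_i^*|\le\sqrt sR\,\|C^T\|_\infty$. Sum (3.2) over the $T$ rounds and apply Lemma 3.2 with $\omega=2\lambda$. The choice of $T$ gives $2\lambda\sqrt sR\le T\zeta\sigma R^2$ and $2\le\zeta\sqrt T$. Hence

$$(1-2\zeta)\Big(\sigma\sum_t\|\hat x^t-x^*\|^2+\frac UL\Big)\le(1+\zeta)R\sqrt{\frac{sTU}{4p}}+2T\zeta\sigma R^2 .$$

Move the term $(1-2\zeta)U/L$ to the right and maximize over $U\ge0$. By convexity, the average $\tilde x=T^{-1}\sum_t\hat x^t$ satisfies

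$$\|\tilde x-x^*\|^2\le\frac{(1+\zeta)^2}{(1-2\zeta)^2}\Big(\frac{\kappa s}{16p}+2\zeta\Big)R^2\le\frac{(1+\zeta)^2}{(1-2\zeta)^2}(1-31\zeta)R^2,\tag{3.5}$$

because $\kappa s/(16p)\le(1+50\zeta)^{-1}\le1-33\zeta$.

It remains to make the standard estimate for the truncation. Let $I$ be the set kept by $H_{s'}$ and let $S=\operatorname{supp}x^*$. Then

$$H_{s'}(\tilde x)-x^*=(\tilde x-x^*)_{I\cup S}-\tilde x_{S\setminus I},\qquad \|\tilde x_{S\setminus I}\|^2\le\frac s{s'-s}\|\tilde x_{I\setminus S}\|^2\le\zeta^2\|\tilde x-x^*\|^2 .$$

Together with (3.5) and $\zeta\le1/100$, this gives

$$\|H_{s'}(\tilde x)-x^*\|^2\le\frac{(1+\zeta)^4}{(1-2\zeta)^2}(1-31\zeta)R^2\le e^{-20\zeta}R^2=e^{-\eta/5}R^2 .$$

The bound is thus preserved. Each pass costs $TK=O(\eta^{-4}\sqrt\kappa)$ gradients, and $\lceil10\eta^{-1}\log(1/\epsilon)\rceil$ passes suffice. □

Neither algorithm depends on $\epsilon$, and both come with a computable error bound. This bound can serve as the identification threshold.

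**Corollary 3.1.** *In the setting of Theorem 3.2, the set $\{i:|x_i|>\epsilon R\}$ is contained in $\operatorname{supp}x^*$. If $x^*\ne0$ and $x_{\min}$ is its smallest nonzero magnitude, then this set equals $\operatorname{supp}x^*$, with the correct signs, after $O(\eta^{-5}\sqrt\kappa\log(2R/x_{\min}))$ evaluations. Strict complementarity is not required.*

*Proof.* We have $|x_i-x_i^*|\le\epsilon R$ for every $i$. This gives the inclusion. It gives equality and agreement of signs once $2\epsilon R<x_{\min}$. □

## 4. Sharpness and extensions

In this section we show that $\rho_*$ cannot be lowered. We then turn to the $\ell_2$-$\ell_1$ problem and to the nuclear norm.

### 4.1. An exponential lower bound

We choose the support at random. Its mean indicator is a dense point, which a $w$-sparse method cannot approach. Outside a ball about that point, the objective will reveal the support only in directions that are exponentially hard to guess. Hiding information in a spherical cap and smoothing by infimal convolution are established techniques; see [3] and [14], respectively. The construction below arranges them so that nothing is lost in $\kappa$.

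**Theorem 4.1.** *Let $\mu>0$, $L/\sigma=\kappa>3+2\sqrt2$, $\eta\in(0,1)$ and*

$$\frac{10}\eta\le s\le w\le(1-\eta)\rho_*s,\qquad n\ge\frac{(\kappa+1)^2}{8\kappa}\,s .$$

*There is a finite family of functions satisfying Assumption 2.1 with the following properties.*

(i) *Each solution has exactly $s$ nonzero components, all equal to one number common to the family, and $g_i(x^*)=0$ whenever $x_i^*=0$.*

(ii) *Let $f$ be drawn uniformly from the family. For any $w$-sparse method that makes at most $N$ evaluations, the output $\hat x$ satisfies*

$$\Pr\Big(\|\hat x-x^*\|^2<\frac\eta2\|x^*\|^2\Big)\le(N+1)\,\kappa s\,\exp\Big(-\frac{\eta^2s}{12\kappa}\Big).$$

*The same bound holds for the probability of naming $\operatorname{supp}x^*$ correctly.*

*Proof.* The substitution $f\mapsto a^2f(\cdot/a)$, $\mu\mapsto a\mu$ preserves $\sigma$ and $L$ and multiplies the solution by $a$. It is therefore enough to treat one small value of $\mu$. Put $\xi_*=(\Gamma+1)/2=(\kappa+1)^2/(8\kappa)$. We may take $n=\lceil\xi_*s\rceil$, since further variables can be added with the terms $\sigma x_i^2/2$.

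*Geometry.* Let $\xi=n/s$ and $c=\xi^{-1}\mathbf 1$. For each index set $S$ of size $s$, put

$$e_S=\mathbf 1_S-c,\qquad v^2=\|e_S\|^2=s(1-1/\xi).$$

Since $\Gamma>1$, we have $\xi\ge\xi_*\ge\xi_*^2/\Gamma=\rho_*\ge1/(1-\eta)$. Hence $\eta s\le v^2\le s$. Define positive numbers $r$ and $t$ by

$$r^2=\frac{v^2+\eta s/2}\Gamma,\qquad t=\frac{r^2-v^2/\Gamma}{4r}=\frac{\eta s}{8\Gamma r}.$$

From $\eta s/2\le\Gamma r^2\le3s/2$ and $1<\Gamma\le\kappa/4$ we get

$$\frac{\eta^2s}{24\kappa}\le t^2\le\frac{\eta s}{32}.\tag{4.1}$$

Every $x\in\Sigma_w$ satisfies $\|x-c\|^2\ge(n-w)/\xi^2$. Using $\Gamma w/s\le(1-\eta)\xi_*^2$ and $\Gamma+1=2\xi_*$, we find

$$\Gamma\frac{n-w}{\xi^2}-v^2\ge\frac s{\xi^2}\big[\eta\xi_*^2-(\xi-\xi_*)^2\big]>\frac{\eta s}2,$$

where the last step uses $0\le\xi-\xi_*\le\eta/10$ and $\xi_*>1$. Therefore

$$\|x-c\|>r\quad\text{for all }x\in\Sigma_w .\tag{4.2}$$

*The family.* Let $\ell=L-\sigma$, $\gamma_S=\mu(\mathbf 1-\mathbf 1_S)$ and $b_0=\frac r2\big(\frac{\ell r}2-2\sigma t\big)$. Define

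$$\begin{aligned}h_S(u)&=\max\{\langle d,u\rangle:\ \|d\|\le1,\ |\langle d,e_S\rangle|\le t\},\\ a_S(u)&=b_0-\langle\sigma e_S-\gamma_S,u\rangle,\\ G_S(y)&=\frac\sigma2\|y\|^2+\min_u\Big\{\max\Big\{\frac{\ell r}2h_S(u),\,a_S(u)\Big\}+\frac\ell2\|y-u\|^2\Big\},\\ f_S(x)&=G_S(x-c)-\mu\langle\mathbf 1,x\rangle .\end{aligned}$$

The minimum is the Moreau envelope of a convex function, so it is convex with an $\ell$-Lipschitz gradient. Thus $f_S$ satisfies Assumption 2.1(i). If $u$ is the inner minimizer at $y$, then $\nabla G_S(y)=\sigma y+\ell(y-u)$.

*The solution.* The point $u_S=(Le_S-\gamma_S)/\ell$ minimizes $a_S(u)+\frac\ell2\|e_S-u\|^2$. When $\mu=0$, the relations $h_S(e_S)\le t$ and $\Gamma=\ell^2/(4\sigma L)$ give

$$a_S(u_S)-\frac{\ell r}2h_S(u_S)\ge b_0-\frac{\sigma Lv^2}\ell-\frac{Lrt}2=rt\Big(\frac L2-2\sigma\Big)>0 .$$

In particular $b_0>0$. By continuity, we can fix $\mu>0$ so small that, for every $S$,

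$$a_S(u_S)\ge\frac{\ell r}2h_S(u_S),\qquad\|\gamma_S\|\le\sigma t .$$

Then $u_S$ is the inner minimizer at $y=e_S$, and so $\nabla G_S(e_S)=\gamma_S$. It follows that $\nabla f_S(\mathbf 1_S)=-\mu\mathbf 1_S$. Hence $x^*=\mathbf 1_S$, and (i) holds.

*Uninformative points.* Consider the open set

$$\mathcal U_S=\{y:\ \|y\|>r,\ |\langle y,e_S\rangle|<t\|y\|\}.$$

Let $y\in\mathcal U_S$ and $d=y/\|y\|$. Since $h_S(u)\ge\langle d,u\rangle$, the inner minimum is at least $\frac{\ell r}2\|y\|-\frac{\ell r^2}8$. This value is attained at $u=y-\frac r2d$. Indeed, at that point $h_S(u)=\|u\|\ge r/2$ and

$$a_S(u)\le b_0+2\sigma t\|u\|\le\frac{\ell r}2\|u\| .$$

Consequently

$$G_S(y)=G_0(y):=\frac\sigma2\|y\|^2+\frac{\ell r}2\|y\|-\frac{\ell r^2}8\quad\text{on }\mathcal U_S,\tag{4.3}$$

and $G_0$ does not depend on $S$.

*Probability.* The vector $\mathbf 1_S$, for uniform $S$, has the law of $n$ independent Bernoulli variables with mean $s/n$, conditioned on their sum being $s$. Since $s$ is the mode of that sum, the conditioning event has probability at least $1/(n+1)$. By Hoeffding's inequality, every fixed $y\ne0$ satisfies

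$$\Pr\big(|\langle y,e_S\rangle|\ge t\|y\|\big)\le2(n+1)e^{-2t^2}\le\kappa s\exp\Big(-\frac{\eta^2s}{12\kappa}\Big).\tag{4.4}$$

Here we used (4.1) and $n+1\le\kappa s/4+2\le\kappa s/2$.

Fix the random choices of the method and answer its requests using $f_0(x)=G_0(x-c)-\mu\langle\mathbf 1,x\rangle$. This produces at most $N$ points $x^k\in\Sigma_w$ and an output $\hat x$, none of which depends on $S$. Apply (4.4) to each $x^k-c$, and to $\hat x-c$ if it is nonzero.

Outside the union of these events, (4.2) gives $x^k-c\in\mathcal U_S$ for every $k$. By (4.3) and induction on $k$, the run on $f_S$ is then the same as the run on $f_0$. Its output satisfies

$$\|\hat x-\mathbf 1_S\|^2\ge\|\hat x-c\|^2-2t\|\hat x-c\|+v^2\ge v^2-t^2\ge\frac{\eta s}2 .$$

Averaging over the random choices proves the bound in (ii). A method that names a set $\hat S$ is covered by taking $\hat x=\mathbf 1_{\hat S}$. □

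**Remark 4.1.** Since $\mathcal U_S$ is open, the proof is unchanged if an evaluation returns any local information about $f$, such as its Hessian where that exists. It also applies if one evaluation returns the exact minimizer of $\phi$ over a chosen set of at most $w$ variables, together with the gradient there. In the reference run, use the corresponding minimizer for $f_0$. If $f_S=f_0$ near that point, convexity makes it the subspace minimizer for $f_S$ as well. Thus the theorem bounds the number of *outer* iterations of a working set method, however its subproblems are solved.

### 4.2. The $\ell_2$-$\ell_1$ problem

When $m<n$, the smooth part of (1.2) is not strongly convex. A truncation of $\psi$ allows restricted eigenvalues to be used instead.

**Theorem 4.2.** *Let $0<\sigma<L$, $\kappa=L/\sigma$, $\eta\in(0,1]$, $w\ge(1+\eta)\rho_*s$ and $q=\lceil400\kappa s/\eta^2\rceil$. Suppose that (1.2) has a solution $x^*\in\Sigma_s$ and that*

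$$\sigma\|h\|^2\le\|Ah\|^2\le L\|h\|^2\quad\text{for all }h\in\Sigma_{w+s+q}.$$

*Then, for $\epsilon\in(0,1)$, a $w$-sparse method reaches $\|x-x^*\|\le\epsilon\|x^*\|$ with $O(\kappa\eta^{-2}\log(2/(\eta\epsilon)))$ products with $A$ and $A^T$.*

*Proof.* For $y\in\Sigma_w$, write $\psi=\psi(y)$ and $h=x^*-y$. Let $I$ consist of $\operatorname{supp}y$ and the indices of $\min\{q,n\}$ largest magnitudes in $\psi$. Apply (2.2) to the problem restricted to the variables in $I\cup\operatorname{supp}x^*$. This gives

$$(1-\delta^2)\|h\|^2+\|\psi_I\|^2\le2\langle\psi,h\rangle .$$

Put $a=\eta/20$. Outside $I$, the vector $h$ has at most $s$ nonzeros and $|\psi_i|\le\|\psi_I\|/\sqrt q$. Since $1-\delta^2\ge1/\kappa$,

$$2\langle\psi-\psi_I,h\rangle\le2\sqrt{s/q}\,\|\psi_I\|\|h\|\le a\big[(1-\delta^2)\|h\|^2+\|\psi_I\|^2\big].$$

It follows that $\hat\psi=(1-a)\psi_I$ satisfies (2.2) with a constant $\hat\delta$ given by $1-\hat\delta^2=(1-a)^2(1-\delta^2)$. The corresponding value of $\Gamma$ is

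$$\hat\Gamma=\frac{1+\Gamma}{(1-a)^2}-1\le\Big(1+\frac\eta4\Big)\max\{\Gamma,1\}.$$

By (2.1), $M\ge(1+\eta/2)\hat\Gamma$. The proof of Theorem 3.1 now applies to Algorithm 2.1 with $\hat\psi$, $\hat\Gamma$ and $\eta/2$ in place of $\psi$, $\Gamma$ and $\eta$. □

### 4.3. Nuclear norm regularization

**Theorem 4.3.** *Replace $\mathbb R^n$ by the space of $n\times n$ matrices with the Frobenius norm, $\|x\|_1$ by the nuclear norm, and the number of nonzeros by the rank. Apply $\mathcal S$, $H_w$ and $V$ to the singular values. Then Theorem 3.1 and the bound on $\hat x$ in Theorem 4.1(ii) remain valid under the same hypotheses.*

*Proof.* A convex function that is invariant under permutations and sign changes defines a convex function of a matrix through its singular values [17]. Together with the Eckart–Young theorem, this transfers Lemma 2.1 to matrices. Singular value shrinkage is a proximal map, so (2.2) holds. The proof of Theorem 3.1 uses nothing else.

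For the lower bound, replace $\mathbf 1$ by the identity matrix and $\mathbf 1_S$ by $\operatorname{Diag}(\mathbf 1_S)$. The latter is a subgradient of the nuclear norm at itself, so it is again the solution. By the Eckart–Young theorem, a matrix of rank at most $w$ has squared distance at least $(n-w)/\xi^2$ from $c$, which gives (4.2). Finally, $\langle y,e_S\rangle$ depends only on the diagonal of $y$, whose norm is at most $\|y\|$, so (4.4) holds. The rest of the proof is unchanged. □

## 5. Conclusions

For smooth, strongly convex black-box functions and large $s$, we have located the working set size at which $\ell_1$ optimization becomes tractable. At any fixed factor above $\rho_*s$, the accelerated rate is attained and the support is identified without strict complementarity. At any fixed factor below it, with $w\ge s$, exponentially many evaluations are necessary in the worst case. For $\kappa>3+2\sqrt2$, an efficient active set method must therefore be prepared to carry a definite number of false nonzeros.

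The results are theoretical. The constants in Algorithm 2.2 are large, and we have not optimized them or the dependence on $\eta$. We have also not determined the threshold when $s$ is small compared with $\kappa$, or whether acceleration extends to the settings of Theorems 4.2 and 4.3.
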